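\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\va}{\bm{a}}
\newcommand{\Rns}{\mathcal{R}_{ns}}

\title{A Short Proof of Best-Response Convergence in One-Vehicle\\ Ride Sharing Games with Necessary and Sufficient Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iwase and Shiga stated that strategy updates reach a pure Nash equilibrium (pNE) in ride sharing games with common strategies, one vehicle that seats everybody, first-fit linear allocation, and disjoint necessary and sufficient paths. These paths are defined by comparing strategies that need not exist. We show that the statement is false if existence is not required. When existence is required, as it tacitly is in the original argument, we give a short proof that best-response updates converge in any order. We assume that players break ties in favor of a common path and that the vehicle breaks ties by a fixed priority. The proof rests on one observation: after an initial phase, a player's cost never rises between two of his own updates. It needs no potential function, no common strategy set and no disjointness.
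\end{abstract}

\section{Introduction}

Sharing a vehicle lowers the cost of travel, but somebody has to fetch the vehicle. A driver who changes his trip may leave people stranded far from the roads that he changed. It is therefore not clear that selfish users who revise their trips one after another will ever settle.

Ride sharing games \cite{IS,IS2} model this effect. The main theorem of \cite{IS}, Theorem~3 there, gives conditions under which the revisions stop. This paper makes that theorem precise and proves it by a short direct argument.

\subsection{Related work}

In a congestion game, every profitable deviation lowers Rosenthal's potential \cite{R}. Monderer and Shapley \cite{MS} studied potentials in general, together with the \emph{finite improvement property} (FIP), which says that every sequence of profitable deviations is finite. Milchtaich \cite{M} considered the weaker property in which only best responses are allowed. For symmetric network formation games, Feldman, Snappir and Tamir \cite[Lemma~2.4]{FST} showed that all later best responses follow the path of the first mover. Our proof opens with a similar lock-in.

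The argument of Iwase and Shiga \cite{IS} is the only earlier proof of their theorem that we know. It uses three lemmas, on seating, on copying another player's trip, and on drivers never moving again. It then claims that the smallest cost among the players is an ordinal potential. That claim cannot hold in general, because the hypotheses allow improvement cycles (Section~\ref{sec:ties}). The picture of a lone driver who is not disturbed by his passengers comes from their Lemma~3, and we keep it.

\subsection{Our contributions and paper structure}

Read word for word, with comparisons to nonexistent strategies counted as true, the theorem of \cite{IS} is false (Theorem~\ref{thm:neg}). We prove it under the reading in which the favored strategies exist, with best-response updates and explicit tie rules (Theorem~\ref{thm:main}). The proof follows one player at a time. A passenger already pays the most that his trip can cost him, and a driver's cost is unaffected by the updates of the others. This removes the copying lemma, the potential and two of the hypotheses.

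Section~\ref{sec:model} sets up the model. Section~\ref{sec:result} explains how we read the hypotheses and gives the proof. Section~\ref{sec:ex} shows that several weaker readings fail, and is not needed for Theorem~\ref{thm:main}.

\section{The Models}\label{sec:model}

\subsection{Ride sharing games}\label{sec:rsg}

There are $N$ players and $M$ vehicles with $w$ seats each. They move on a finite directed graph with a loop at every node, crossing one edge in each of $T-1$ periods. We regard a path as a set of edges labeled by their periods. Player $i$ chooses a trip $a_i$ from a finite set $\mathcal{A}_i$. In the profile $\va=(a_i,\va_{-i})$, the number of players on the labeled edge $e$ is $N_e(\va)$. A player pays $c_e(s)$ for crossing $e$ in a vehicle with $s$ occupants, and $c_e(0)$ on foot. Each $c_e$ is nonincreasing on $\{0,\dots,w\}$.

The first four hypotheses of \cite{IS} are as follows.
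\begin{itemize}
\item[H1:] The sets $\mathcal{A}_i$ are all equal.
\item[H2:] $M=1$.
\item[H3:] $N\le w$.
\item[H4:] The allocation is first-fit linear. That is, the vehicles at a node are divided among the outgoing edges in proportion to demand, with rounding by largest remainders, and are filled one after another.
\end{itemize}
Under H2--H4, the vehicle starts at a given node, always takes an outgoing edge with the most players, and seats all of them. Two cases are left open in \cite{IS}, and we settle them as part of H4. Ties between used edges are broken by a fixed priority order, and a vehicle at a node without players stays on the loop.

Let $V(\va)$ be the route of the vehicle. A path $r$ is \emph{allocated} if $r\subseteq V(\va)$. The \emph{riding path} of player $i$ is $\rho_i(\va)=a_i\cap V(\va)$, and his cost is
\begin{equation}\label{eq:cost}
c_i(\va)=\sum_{e\in\rho_i(\va)}c_e(N_e(\va))+\sum_{e\in a_i\setminus\rho_i(\va)}c_e(0).
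\end{equation}

\subsection{Basic notions of strategy updates}

A \emph{best response} of player $i$ minimizes $c_i(\cdot,\va_{-i})$. A pNE is a profile in which everybody plays a best response. In an \emph{update}, one player who is not playing a best response, the \emph{mover}, switches to one.

In \cite[Definition~1]{IS}, FIP means that updating by turns always reaches a pNE in finitely many steps. The updates there minimize the mover's cost, as the proof of Theorem~1 in that paper makes explicit. We use FIP in this best-response sense, and we allow the players to move in any order.

\section{Result}\label{sec:result}

The last hypothesis of \cite{IS}, H5, asks for a disjoint set $\Rns$ of paths that are \emph{necessary} and \emph{sufficient}. For a path $r$, these words mean respectively that, for all $i$ and $\va_{-i}$,
\begin{align}
c_i(a_i\supseteq r,\va_{-i})&\le c_i(b_i\not\supseteq r,\va_{-i})\quad\text{when $r$ is allocated},\label{eq:nec}\\
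c_i(\rho_i=r,\va_{-i})&\le c_i(\rho_i\ne r,\va_{-i}).\label{eq:suf}
\end{align}
Each side is the cost of a trip with the indicated property. Whether such trips exist turns out to be decisive.

\begin{theorem}\label{thm:neg}
If \eqref{eq:nec} and \eqref{eq:suf} only compare those trips that happen to exist, then some game satisfying H1--H5 has no pNE.
\end{theorem}

\begin{proof}
Section~\ref{sec:nopne} gives such a game.
\end{proof}

We therefore read each inequality as saying that the player has an optimal trip of the favored kind.

\begin{definition}[Driver and passenger]
Player $i$ \emph{rides} $r$ if $r\subseteq\rho_i(\va)$. He is then a \emph{passenger} of $r$ if $\rho_i(\va)=r$, and a \emph{driver} of $r$ otherwise.
\end{definition}

\begin{definition}[Necessary path]\label{def:nec}
A path $r$ is \emph{necessary} if, in every profile where some player rides $r$, each other player has a best response with which he rides $r$.
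\end{definition}

\begin{definition}[Sufficient path]\label{def:suf}
A path $r$ is \emph{sufficient} if, in every profile where some player is a driver of $r$, each other player has a best response with which he is a passenger of $r$.
\end{definition}

With these definitions, our form of H5 is the following.
\begin{itemize}
\item[H5$^*$:] There is a set $\Rns$ of necessary and sufficient paths such that, in every profile, every player has a best response with which he rides a member of $\Rns$.
\end{itemize}

The original argument relies on such existence statements. The proof of its Lemma~3 begins by making everybody except the driver a passenger, which is Definition~\ref{def:suf}. The first two cases in the proof of its Theorem~3 assume that riding a member of $\Rns$ is possible and optimal. Definition~\ref{def:nec} is the corresponding reading of \eqref{eq:nec}, where a trip that follows $r$ on foot counts as not riding $r$. One could instead demand that the left side of \eqref{eq:suf} exist for \emph{every} $\va_{-i}$. That reading is covered too, since it implies H5$^*$ with $\Rns=\{r\}$.

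The inequalities are weak, so a mover may have several best responses. The original argument lets him take the favored one, and we state this as a rule.
\begin{itemize}
\item[(T)] In the first update, the mover takes a best response with which he rides some $r\in\Rns$. In every later update, the mover takes a best response that makes him a passenger of this $r$ if there is one. Failing that, he takes one that makes him a driver of $r$ if there is one.
\end{itemize}
Under H5$^*$ the rule never prevents a player from updating, and it is no restriction when best responses are unique.

\begin{lemma}\label{lem}
Assume H2--H4. If player $j$ is a passenger of $r$ both in $\va$ and in $\va'=(b_j,\va_{-j})$, then every other player has the same riding path and the same cost in the two profiles.
\end{lemma}

\begin{proof}
Suppose that $V(\va)\ne V(\va')$. In the first period where the routes differ, the vehicle leaves the same node along $e$ in $\va$ and along $e'\neq e$ in $\va'$. Both routes contain $r$, so neither edge is in $r$. Since $j$ rides only $r$, we have $e\notin a_j$ and $e'\notin b_j$. The vehicle takes a most used edge, so
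\[
N_e(\va)\le N_e(\va')\le N_{e'}(\va')\le N_{e'}(\va)\le N_e(\va).
\]
Thus these numbers are equal. If they are zero, both edges are the loop. If they are positive, each edge has priority over the other. Both cases are impossible.

Hence the route is unchanged. Player $j$ uses the same edges of it as before, so the numbers $N_e$ along it are unchanged too. The claim follows from \eqref{eq:cost}.
\end{proof}

\begin{theorem}\label{thm:main}
Let a ride sharing game satisfy H2--H4 and H5$^*$. From any initial profile, and for any order of movers, every sequence of updates obeying (T) is finite. Thus the game has the FIP for these updates, and it has a pNE.
\end{theorem}

\begin{proof}
Suppose that there is an infinite sequence, and let $r$ be the path in (T). Consecutive updates have different movers. So necessity and (T) show, by induction, that every mover rides $r$ after his update. In particular, $r$ stays allocated. Discard a finite initial part of the sequence that contains the first update of every player who ever moves. From then on, each mover rides $r$ both before and after his update, so $N_e$ is constant for each $e\in r$.

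We claim that, after an update of player $i$, his cost does not exceed its new value until he moves again.

\emph{Suppose that $i$ has become a passenger.} His payment on $r$ is constant. On every other edge of his trip he pays $c_e(0)$, which is the most that the edge can cost.

\emph{Suppose that $i$ has become a driver.} Then he is the only driver of $r$, since otherwise sufficiency and (T) would have made him a passenger. While he is the only driver, any other mover is a passenger before updating and, by sufficiency and (T), also afterwards. By Lemma~\ref{lem}, each such update leaves $i$ the only driver and leaves his cost unchanged. This proves the claim.

Every update strictly lowers the mover's cost. By the claim, the costs of a given player just after his own updates therefore decrease strictly. There are finitely many profiles, so each player moves finitely often, a contradiction. Finally, a sequence that cannot be extended ends at a pNE.
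\end{proof}

Neither H1 nor the disjointness of $\Rns$ was used.

\section{Examples}\label{sec:ex}

Sections~\ref{sec:nopne}--\ref{sec:weak} use variants of one game satisfying H1--H4, with $N=w=2$ and $T=8$. The players start at node $h$ and the vehicle at node $g$. The trips are
\begin{align*}
D&=(h,g,x,y,z,g,g,h), & P&=(h,h,x,y,z',g,g,h),\\
D'&=(h,g,x',y',z',g,g,h), & P'&=(h,h,x',y',z,g,g,h).
\end{align*}
The graph consists of the edges of the trips and all loops. Edges are free, with these exceptions.
\begin{itemize}
\item The edge $(h,g)$ costs a constant $\kappa$.
\item The edges $(x,y)$ and $(x',y')$ cost $2$ on foot and $0$ in the vehicle.
\item The edges $(z,g)$ and $(z',g)$ cost $1$ if $s\le1$ and $0$ if $s\ge2$.
\end{itemize}
Table~\ref{tab} lists the costs. Only the two entries with alternatives depend on the priority order. Along the cycle
\begin{equation}\label{eq:cycle}
(D,P)\to(D',P)\to(D',P')\to(D,P')\to(D,P),
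\end{equation}
each step lowers the deviating player's cost by $1$. Let $f$ be the path consisting of the edge $(g,h)$ in the last period.

\begin{table}[ht]
\centering
\caption{Cost of the row trip against the column trip}\label{tab}
\begin{tabular}{|c||c|c|c|c|}\hline
 & $D$ & $P$ & $D'$ & $P'$\\ \hline\hline
$D$ & $\kappa$ & $\kappa+1$ & $\kappa+1$ or $\kappa+3$ & $\kappa$\\ \hline
$P$ & $1$ & $3$ & $2$ & $3$\\ \hline
$D'$ & $\kappa+1$ or $\kappa+3$ & $\kappa$ & $\kappa$ & $\kappa+1$\\ \hline
$P'$ & $2$ & $3$ & $1$ & $3$\\ \hline
\end{tabular}
\end{table}

\subsection{A case without a pNE}\label{sec:nopne}

Let $\kappa=2$. The unique best responses to $D,P,D',P'$ are $P,D',P',D$ respectively, so there is no pNE. Every trip contains $f$. No riding path equals $f$, because both players also ride the preceding loop at $g$. Thus $\Rns=\{f\}$ satisfies \eqref{eq:nec} and \eqref{eq:suf} vacuously, which proves Theorem~\ref{thm:neg}.

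It does not help to require that the compared trips exist for some $\va_{-i}$. Add the trips
\[
E=(h,g,u,u,u,u,g,h),\qquad Z=(h,v,v,v,v,v,v,h),
\]
where $(g,u)$ costs $4$ and has top priority, and $(h,v)$ costs $7$. The old trips always cost at most $5$, while $E$ costs $6$ and $Z$ costs $7$. Hence there is still no pNE. Only $Z$ avoids $f$, so \eqref{eq:nec} holds strictly. A riding path equals $f$ exactly when an old trip is played against $E$, so \eqref{eq:suf} holds strictly too.

The four-trip game also shows why H5$^*$ must require that members of $\Rns$ are ridden. The edge $(h,x)$ in period~2 is never allocated, so it satisfies Definitions~\ref{def:nec} and~\ref{def:suf} vacuously.

\subsection{A case without a potential}\label{sec:ties}

Let $\kappa=1$, and add $S=(h,h,h,h,h,h,g,h)$ to the four trips. Against every opponent, $S$ costs $1$ and is the only trip with riding path $f$, and no trip costs less. So $\Rns=\{f\}$ satisfies both H5 and H5$^*$. Yet each step of \eqref{eq:cycle} lowers the mover's cost from $2$ to the minimum value $1$. Hence the game has no ordinal potential, and (T) cannot be dropped from Theorem~\ref{thm:main}.

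If $S$ is replaced by $(h,h,h,h,h,v,g,h)$, with the new edges free, then this trip is always the unique best response, while \eqref{eq:cycle} remains an improvement cycle. So even with unique best responses, the theorem does not extend to the FIP in the sense of \cite{MS}.

\subsection{A case with weaker necessity}\label{sec:weak}

One might ask for necessity only when the other players take the vehicle along $r$ by themselves. This is not enough. In the four-trip game with $\kappa=2$, let every trip go from $z$ or $z'$ directly to $h$, so that $T=6$. Give the new edges the cost function of $(z,g)$, and give priority to $(y,z)$ and $(y',z')$. Table~\ref{tab} is unchanged, so there is no pNE.

Let $r$ and $r'$ be the edges $(x,y)$ and $(x',y')$ in period~3. Every best response rides one of them. A player who is a driver of $r$, or who takes the vehicle along $r$ by himself, plays $D$. The best response to $D$ is $P$, a passenger trip of $r$. The case of $r'$ is symmetric. So the two paths are disjoint, sufficient, and necessary in the weaker sense.

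The three-player game in \cite[Section~4.2]{IS}, which is said there to satisfy H5, has a similar feature. Consider the trips $(1,2,3,4,1)$, $(1,2,4,3,1)$ and $(1,1,3,4,1)$, where by symmetry the first player wins the vehicle. He pays $13/6$, and would pay $5/3$ on $(1,1,4,3,1)$. Thus the allocated path $(3,4,1)$ violates both \eqref{eq:nec} and Definition~\ref{def:nec}. We make no claim about that game.

\subsection{A case covered by the theorem}

Consider the two-player game of \cite[Section~4.4]{IS} with the vehicle present at node~2. The trips are $(1,2,3,1)$ and $(1,1,3,1)$. Loops are free, and other edges cost $8,6,1$ for $s=0,1,2$. Let $r$ be the last edge, $(3,1)$.

Against the second trip, the first is the best response, at cost $15$ instead of $16$, and it makes the player a driver of $r$. Against the first trip, the second is the best response, at cost $9$ instead of $10$, and it makes him a passenger of $r$. Only the first trip can make a player a driver. So H5$^*$ holds with $\Rns=\{r\}$, and Theorem~\ref{thm:main} applies to every sequence of updates.

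\begin{thebibliography}{9}
\bibitem{IS} T. Iwase, T. Shiga (2016). ``Pure Nash equilibrium and coordination of players in ride sharing games,'' arXiv:1604.00710.
\bibitem{IS2} T. Iwase, T. Shiga (2016). ``Coordination of players in ride-sharing games by signaling,'' arXiv:1604.00706.
\bibitem{R} R. W. Rosenthal (1973). ``A class of games possessing pure-strategy Nash equilibria,'' International Journal of Game Theory 2, 65--67.
\bibitem{MS} D. Monderer, L. S. Shapley (1996). ``Potential games,'' Games and Economic Behavior 14, 124--143.
\bibitem{M} I. Milchtaich (1996). ``Congestion games with player-specific payoff functions,'' Games and Economic Behavior 13, 111--124.
\bibitem{FST} M. Feldman, Y. Snappir, T. Tamir (2020). ``The efficiency of best-response dynamics,'' arXiv:2002.11461. Preliminary version in SAGT 2017.
\end{thebibliography}

\end{document}
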